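# INCENTIVE CONTROLLABILITY OF BILEVEL DYNAMIC PROBLEMS WITH OPEN-LOOP PRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which trajectories the leader of a bilevel dynamic problem can induce by announcing time-dependent prices, of unrestricted size, for $k$ outputs. The follower steers a smooth control-affine system with $m$ independent bounded controls. The follower's cost may be nonconvex in the state, and the leader knows only a bound on it. For a convex control set with interior and a smooth support function, and under a full-rank assumption on the outputs, we give a pointwise condition that is necessary and sufficient for every trajectory to be approximately inducible, stably under small perturbations of the dynamics. When the condition holds everywhere and the leader's cost is independent of the prices and concave in the follower's control, the bilevel value equals the team value. The condition does not require $k\ge m$. For every $m$, two prices suffice locally for suitable systems, whereas one price never suffices stably if $m\ge3$. For linear systems with such a control set, the exact criterion, with no stability requirement, is a rank condition that a single observable output satisfies.

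**Key words.** bilevel dynamic problems, Stackelberg games, incentive controllability, inducible region, value function, saturation

**AMS subject classifications.** 91A65, 49N70, 93B05

## 1. Introduction

Consider a follower who steers a state $x(t)\in R^d$ according to

$$\dot x(t)=\phi(x(t),v(t)):=a(x(t))+B(x(t))v(t),\qquad x(0)=x_0,\qquad v(t)\in W\subset R^m. \tag{1}$$

A leader cares about the resulting path but has no access to $v$. The leader can only publish, at time $0$, a schedule of prices $u(t)\in R^k$ for $k$ given outputs $\Phi=(\Phi_1,\dots,\Phi_k)$. The follower then earns the revenue

$$R(u,x):=\int_0^Tu(t)\cdot\Phi(x(t))\,dt$$

and solves

$$P_2(u)\qquad \min\ J_0(x,v)-R(u,x)\quad\text{subject to (1)},$$

where $J_0(x,v):=\int_0^TG(t,x,v)\,dt+g(x(T))$ is the follower's own cost. The leader's problem is

$$P_1\qquad \min\ J_1(x,v):=\int_0^TF(t,x,v)\,dt+f(x(T))$$
$$\text{over } u\in L^2([0,T],R^k)\text{ and solutions }(x,v)\text{ of }P_2(u).$$

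The infimum in $P_1$ is the *optimistic value*. If ties in $P_2(u)$ are broken against the leader, we obtain the *pessimistic value*. Both are at least the *team value*, which is the infimum of $J_1$ over all solutions of (1).

Bilevel dynamic problems go back to Chen and Cruz [7]. Ye [17] treated nonconvex followers with bounded controls and leaders with controls in $L^2$, and obtained necessary optimality conditions from the follower's value function under partial calmness. Later work is surveyed in [14]. Such conditions test a given strategy. They do not describe the set over which the leader optimizes, the *inducible region* of [5], and so they do not say what the leader loses by having to act through the follower.

When the leader's strategy may react to what the follower does, the team value is often attainable. This is the subject of Başar and Selbuz [3] and of Ho, Luh, and Muralidharan [10], from whom we take the term *incentive controllability*. An open-loop price carries no threat, and less is known about it. Zhang and Guo [20] and Chen and Yu [6] give algebraic criteria for steering the terminal state in linear-quadratic models. Recent work on incentive design treats linear-quadratic games [19] or a myopic follower [13]. Lie bracket criteria exist for agents who follow prescribed adjustment dynamics [2, 18]. We know of no such criterion for a follower who solves a nonlinear control problem to global optimality.

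This paper gives one. For $\xi\in R^k$ define the *flexibility*

$$h_\xi(x):=\max_{v\in W}\ \xi\cdot D\Phi(x)\phi(x,v), \tag{2}$$

which is the highest rate at which the follower can raise $\xi\cdot\Phi$. Put $M(x):=D\Phi(x)B(x)$. Call $z\in R^m\setminus\{0\}$ *hidden* at $x$ if $M(x)z=0$, so that changing the control by $z$ has no immediate effect on any priced output. The *trade-off condition* at $x$ is

$$\text{for every hidden } z \text{ there is } \xi \text{ with } \nabla h_\xi(x)\cdot B(x)z<0. \tag{TC}$$

Thus every hidden move must cost the follower some flexibility.

Under assumptions (A1), (A3), and (A4) below, our main result, Theorem 4.1, says that (TC) holds throughout an open set if and only if all trajectories in that set can be approximately induced, both for (1) and for all small compactly supported perturbations of (1). The inducing price depends on the follower's own cost only through a bound. Under the same assumptions we prove the following.

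- Two prices can suffice, locally and stably, for any number $m$ of controls. One price cannot if $m\ge3$. If $W$ is a ball, $k<m$ prices can suffice exactly when $m<k(k+5)/2$ (Corollary 4.4).
- At a point where some hidden move strictly increases every flexibility, the control values inducible over short horizons form, to first order, an explicit proper subset of $W$ (Theorem 4.2).
- Under (TC), a target control that runs along the boundary of $W$ with a Lipschitz normal can be induced with prices polynomial in the inverse accuracy (Theorem 3.5).

Our sufficient condition, Theorem 3.1, holds for every compact convex $W$. For linear systems it yields a Kalman-type rank condition, which is also necessary under (A3) (Theorem 4.3).

These results concern a leader who acts only through prices, and whose cost $J_1$ does not depend on them. We do not claim that the infimum in $P_1$ is attained, and we do not classify the nonlinear systems that are incentive controllable but not stably so.

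The proofs rest on the follower's foresight. A brief negative price followed by a brief positive one pays the follower in proportion to $h_\xi$. The follower therefore moves in advance toward states where $h_\xi$ is large, and $h_\xi$ becomes a new instrument, though only with a positive sign. Generating new directions from large short pulses is the saturation idea of Jurdjevic and Kupka [11] and Agrachev and Sarychev [1]; the versions in [9, 15] are closest to ours. The one-sidedness resembles that of the bad brackets in [16], and its economic meaning is a preference for flexibility [12]. To make the target globally optimal we let the incentives decay rapidly in time, much as heavy discounting is used in [4].

We use the following assumptions, in which $\Omega\subset R^d$ is a nonempty open set. Assumption (A1) is always in force, and all costs are understood to satisfy (A2).

(A1) $W$ is nonempty, compact, and convex. The maps $a,B,\Phi$ are $C^\infty$, $a$ and $B$ are globally Lipschitz, and $B(x)$ has rank $m$ for all $x$.

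(A2) $F,G,f,g$ are continuous, $G$ is convex in $v$, and $F$ is concave in $v$ (for instance, independent of $v$).

(A3) $W$ has nonempty interior, and $\sigma(n):=\max_{v\in W}n\cdot v$ is $C^\infty$ on $R^m\setminus\{0\}$.

(A4) $M(x)$ has rank $\min\{k,m\}$ for all $x\in\Omega$.

Under (A3) and (A4), hidden directions exist only if $k<m$. In that case $h_\xi=\xi\cdot D\Phi\,a+\sigma(M^\top\xi)$ is smooth on $\Omega$, so (TC) makes sense.

Let $\mathcal X=\mathcal X(x_0,T)$ be the set of trajectories of (1), with the supremum norm. A trajectory depends continuously on its initial point and on its control in the weak $L^2$ topology, and it determines its control. Hence $\mathcal X$ is compact, and convergence in $\mathcal X$ is equivalent to weak convergence of the controls. We regard $J_0$ and $J_1$ as functions on $\mathcal X$. Both are bounded, $J_0$ is lower semicontinuous, and $J_1$ is upper semicontinuous. In particular, $P_2(u)$ has a solution. Write

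$$\rho(u):=\max_{\mathcal X}R(u,\cdot),\qquad S(u):=\{x\in\mathcal X:R(u,x)=\rho(u)\},\qquad \operatorname{osc}J_0:=\sup_{\mathcal X}J_0-\inf_{\mathcal X}J_0 .$$

A trajectory $\bar x\in\mathcal X$ is *inducible* if every neighborhood of $\bar x$ contains $S(u)$ for some $u$. The system is *incentive controllable in* $\Omega$ if every trajectory that stays in $\Omega$ is inducible, whatever its initial point and horizon. It is *stably* so if, for every compact $Z\subset\Omega$, this remains true when $a$ and $B$ are changed by smooth functions supported in $Z$ and sufficiently small in $C^1$.

Section 2 relates these notions to $P_1$ and constructs the new instruments. Section 3 gives sufficient conditions. Section 4 proves the converse results and ends with three examples. The letter $C$ denotes constants that may change from line to line.

## 2. Inducible trajectories and virtual prices

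The definition of inducibility does not mention the follower's own cost. The following result shows that nothing is lost by this.

**PROPOSITION 2.1.** *For $\bar x\in\mathcal X$ the following are equivalent.*

(a) *$\bar x$ is inducible.*

(b) *For all $\epsilon,\Delta>0$ there is a price $u$ such that, for every follower cost with $\operatorname{osc}J_0\le\Delta$, all solutions of $P_2(u)$ lie within $\epsilon$ of $\bar x$.*

(c) *For every follower cost, $\bar x$ is a limit of solutions $x_j$ of problems $P_2(u_j)$.*

*If all trajectories in $\mathcal X$ are inducible, then the optimistic, pessimistic, and team values coincide for all costs. Conversely, if the optimistic and team values coincide for all costs, then all trajectories in $\mathcal X$ are inducible.*

*Proof.* Assume (a), and choose $u$ with $S(u)$ in the open $\epsilon$-ball about $\bar x$. By compactness, $R(u,\cdot)\le\rho(u)-\gamma$ outside this ball for some $\gamma>0$. The price $\lambda u$ with $\lambda\gamma>\Delta$ satisfies (b). Clearly (b) implies (c).

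Assume (c), and apply it with $G=-|x-\bar x(t)|^2$ and $g=0$. For $y\in S(u_j)$ we have
$$J_0(x_j)-J_0(y)\le R(u_j,x_j)-R(u_j,y)\le0,$$
that is, $\|y-\bar x\|_{L^2}\le\|x_j-\bar x\|_{L^2}$. The $L^2$ and uniform topologies agree on the compact set $\mathcal X$, so (a) follows.

By (b) and upper semicontinuity, the pessimistic value is at most $J_1(\bar x)$ for each inducible $\bar x$. Conversely, equality of the optimistic and team values for $F=|x-\bar x(t)|^2$, $f=0$ gives (c). □

*Remark* 2.2. Large prices need not mean large net payments. Let $x_\lambda$ solve $P_2(\lambda u)$, and let $y$ minimize $J_0$ over $S(u)$. Then
$$0\le\lambda\rho(u)-R(\lambda u,x_\lambda)\le J_0(y)-J_0(x_\lambda).$$
As $\lambda\to\infty$, all limit points of $x_\lambda$ lie in $S(u)$, so the right side tends to $0$ by lower semicontinuity. The flat fee $\lambda\rho(u)$, which does not depend on $J_0$, therefore makes the leader's net payment tend to $0$.

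**LEMMA 2.3.** *The inducible trajectories form a closed subset of $\mathcal X$. If the restrictions of $\bar x$ to $[0,s]$ and $[s,T]$ are inducible, from $x_0$ and $\bar x(s)$ respectively, then $\bar x$ is inducible.*

*Proof.* Closedness is immediate from the definition. Fix $\epsilon>0$, and choose a price $u_2$ on $[s,T]$ whose revenue maximizers from $\bar x(s)$ are at distance less than $\epsilon$ from $\bar x$. By weak compactness of the set of controls, the same is true for all initial points within some $\epsilon'\in(0,\epsilon)$ of $\bar x(s)$.

Let $\Delta$ be the oscillation over $\mathcal X$ of the revenue from $u_2$. As in Proposition 2.1, choose $u_1$ on $[0,s]$ so that each trajectory at distance at least $\epsilon'$ from $\bar x$ on $[0,s]$ falls short of the maximal revenue there by more than $\Delta$. A maximizer $x$ for the concatenated price is then within $\epsilon'$ of $\bar x$ on $[0,s]$. Its tail maximizes the revenue from $u_2$ starting at $x(s)$, so it is within $\epsilon$ of $\bar x$ on $[s,T]$. □

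For a price $u$ on $[0,\tau]$, define the value function $V_u(y):=\max\{R(u,x):x\in\mathcal X(y,\tau)\}$.

**DEFINITION 2.4.** *A continuous function $\psi:R^d\to R$ is a* virtual price *if, for every compact $Z$ and every $\eta>0$, there are $\tau\in(0,\eta]$, a price $u$ on $[0,\tau]$, and a constant $\alpha$ such that $|V_u-\alpha-\psi|\le\eta$ on $Z$.*

Let $\mathcal C$ be the set of virtual prices, and let $H(x,p):=\max_{v\in W}p\cdot\phi(x,v)$.

**THEOREM 2.5.** *The set $\mathcal C$ is a convex cone containing the constants and $\pm\Phi_1,\dots,\pm\Phi_k$. If $\psi$ is $C^1$ and both $\psi$ and $-\psi$ belong to $\mathcal C$, then $H(\cdot,\nabla\psi(\cdot))\in\mathcal C$. In particular, $h_\xi\in\mathcal C$ for all $\xi$.*

We first show that virtual prices can be used at prescribed times.

**LEMMA 2.6.** *Let $\Lambda(x)=\sum_{j=1}^N\chi_j(x(t_j))$, where $\chi_j\in\mathcal C$ and $0\le t_1\le\dots\le t_N\le T$. For every compact $Z$ and $\eta>0$ there are a price $u$ on $[0,T]$ and a constant $\alpha$ such that*

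$$R(u,x)-\eta\ \le\ \alpha+\Lambda(x)\ \le\ V_u(y)+\eta\qquad\text{for all } y\in Z,\ x\in\mathcal X(y,T). \tag{3}$$

*Consequently, if $\bar x$ is the only maximizer on $\mathcal X$ of a uniform limit of such sums, then $\bar x$ is inducible.*

*Proof.* Let $Z'$ be a compact set containing all trajectories from $Z$, and let $0<\eta'<T/N$. Choose $u_j,\tau_j,\alpha_j$ for $\chi_j$ as in Definition 2.4, with accuracy $\eta'$ on $Z'$. Start $u_j$ at the time
$$s_j:=(1-N\eta'/T)t_j+(j-1)\eta'.$$
The intervals $[s_j,s_j+\tau_j]$ lie in $[0,T]$ and do not overlap, and $|s_j-t_j|\le N\eta'$. Put $u=0$ elsewhere and $\alpha=\sum\alpha_j$.

Every trajectory satisfies $R(u,x)\le\sum_jV_{u_j}(x(s_j))$. Since the $\chi_j$ are uniformly continuous on $Z'$, this gives the first inequality when $\eta'$ is small.

For the second, keep the control of $x$ outside the $N$ intervals, and on the $j$th interval use a control that maximizes the revenue from $u_j$ starting at the current state. The control changes on a set of measure at most $N\eta'$, so the new trajectory $x'$ is within $CN\eta'$ of $x$. Moreover $V_u(y)\ge R(u,x')=\sum_jV_{u_j}(x'(s_j))$. This gives the second inequality when $\eta'$ is small.

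For $Z=\{x_0\}$, the assertion (3) extends to uniform limits $\Lambda$ of such sums, and it gives

$$\Lambda(\bar x)-\Lambda(x)\le\rho(u)-R(u,x)+2\eta\qquad\text{for all }x\in\mathcal X. \tag{4}$$

Thus the elements of $S(u)$ maximize $\Lambda$ up to $2\eta$. Since $\Lambda$ is continuous and $\mathcal X$ is compact, they approach $\bar x$ as $\eta\to0$. □

*Proof of Theorem* 2.5. The prices $u=0$ and $u=\pm e_l/\tau$, where $e_l$ is a coordinate vector, give the constants and $\pm\Phi_l$. Positive multiples are obtained by scaling $u$. Sums are obtained from Lemma 2.6 with $t_1=t_2=0$ and $T$ small.

Now let $\pm\psi\in\mathcal C$. Apply Lemma 2.6 with $\chi_1=-\psi/T$ at time $0$ and $\chi_2=\psi/T$ at time $T$. Then $V_u(y)-\alpha$ is within $\eta$ of
$$\max_{x\in\mathcal X(y,T)}\frac{\psi(x(T))-\psi(y)}{T}=\max_{x\in\mathcal X(y,T)}\frac1T\int_0^T\nabla\psi(x)\cdot\phi(x,v)\,dt .$$
As $T\to0$, this tends to $H(y,\nabla\psi(y))$ uniformly on $Z$. The choice $\psi=\xi\cdot\Phi$ gives $h_\xi$. □

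## 3. Sufficient conditions for incentive controllability

Define the convex cone
$$Q(x):=\{B(x)^\top\nabla\psi(x):\ \psi\in\mathcal C,\ \psi\text{ is }C^2\text{ near }x\}\subset R^m .$$

**THEOREM 3.1.** *Assume* (A1). *If $Q(x)=R^m$ for every $x\in\Omega$, then the system is incentive controllable in $\Omega$.*

The hypothesis gives the leader control of first derivatives only. The second derivatives of the available virtual prices may well reward the follower for leaving the target. The next lemma shows that rapid decay in time neutralizes them. For a pair $(\bar x,\bar v)$ satisfying (1), write $\bar A(t):=D_x\phi(\bar x(t),\bar v(t))$ and $\bar B(t):=B(\bar x(t))$.

**LEMMA 3.2.** *Given a closed ball $Z$ and $L\ge1$, there is $K_0$ with the following property. Suppose that all trajectories in $\mathcal X(x_0,T)$ lie in $Z$. Let $K\ge K_0$ and $\omega(t):=e^{-Kt}$. Let $p$ be an arc with $-\dot p=\bar A^\top p+q$ such that, almost everywhere,*

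$$|p|\le L\omega,\qquad p\cdot\bar B(\bar v-v')\ge L^{-1}\omega|\bar v-v'|^2\quad\text{for all }v'\in W. \tag{5}$$

*Let $\Lambda:\mathcal X\to R$ satisfy, with $\delta:=x-\bar x$,*

$$\Lambda(x)-\Lambda(\bar x)\le\int_0^T\big(q\cdot\delta+LK\omega|\delta|^2\big)dt+p(T)\cdot\delta(T)+L\omega(T)|\delta(T)|^2 . \tag{6}$$

*Then $\Lambda(x)\le\Lambda(\bar x)-(2L)^{-1}\int_0^T\omega|v-\bar v|^2dt$ for every $x\in\mathcal X$ with control $v$.*

*Proof.* Put $w:=v-\bar v$, and let $\|\cdot\|$ be the norm of $L^2(\omega\,dt)$. With $C$ depending only on $Z$ and the system,
$$\dot\delta=\bar A\delta+\bar Bw+E,\qquad |E|\le C(|\delta|^2+|\delta||w|),\qquad|\dot\delta|\le C(|\delta|+|w|).$$
Integrating the derivative of $p\cdot\delta$ gives
$$\int_0^Tq\cdot\delta\,dt+p(T)\cdot\delta(T)=\int_0^Tp\cdot(\bar Bw+E)\,dt.$$
By (5) and (6),

$$\Lambda(x)-\Lambda(\bar x)\le-L^{-1}\|w\|^2+L\Big[(K+C)\|\delta\|^2+C\|\delta\|\|w\|+\omega(T)|\delta(T)|^2\Big]. \tag{7}$$

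For $K\ge8C$,
$$\frac{d}{dt}(\omega|\delta|^2)\le\omega\big((2C-K)|\delta|^2+2C|\delta||w|\big)\le\omega\Big(-\frac K2|\delta|^2+\frac{4C^2}K|w|^2\Big).$$
Since $\delta(0)=0$, it follows that
$$\omega(T)|\delta(T)|^2+\frac K2\|\delta\|^2\le\frac{4C^2}K\|w\|^2.$$
The bracket in (7) is therefore at most $C'K^{-1}\|w\|^2$, where $C'$ depends only on $C$. Take $K_0=\max\{8C,2L^2C'\}$. □

**LEMMA 3.3.** *Let $(\bar x,\bar v)$ satisfy* (1), *and suppose that a Lipschitz function $n:[0,T]\to R^m$ satisfies*

$$n(t)\cdot(\bar v(t)-v')\ge|\bar v(t)-v'|^2\qquad\text{for all }v'\in W. \tag{8}$$

*Let $\psi_1,\dots,\psi_r$ be continuous on $R^d$ and $C^2$ near $\bar x([0,T])$, with*

$$0\in\operatorname{int}\operatorname{co}\{\bar B(t)^\top\nabla\psi_i(\bar x(t)):1\le i\le r\}\qquad\text{for all }t. \tag{9}$$

*Then there are bounded measurable functions $c_i\ge0$ and numbers $b_i\ge0$ and $\gamma>0$ such that*
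$$\Lambda(x):=\sum_{i=1}^r\Big(\int_0^Tc_i(t)\psi_i(x(t))\,dt+b_i\psi_i(x(T))\Big)$$
*satisfies*

$$\Lambda(x)\le\Lambda(\bar x)-\gamma\|v-\bar v\|_{L^2}^2\qquad\text{for all }x\in\mathcal X. \tag{10}$$

*Proof.* For $y\in R^m$, let $\mu(t,y)$ be the vector of least norm in $R^r_+$ with
$$\sum_i\mu_i\,\bar B(t)^\top\nabla\psi_i(\bar x(t))=y .$$
By compactness, the convex hulls in (9) contain a fixed ball about $0$, so $|\mu(t,y)|\le C|y|$. By the same bound, a solution for $(t,y)$ can be corrected by a small nonnegative vector to a solution for nearby data. Since the least-norm solution is unique, $\mu$ is continuous.

Let $K\ge1$ and $\omega=e^{-Kt}$. Put $b:=\mu(T,\omega(T)n(T))$ and
$$y(t,p):=(\dot{\bar B}-\bar A\bar B)^\top p-\frac d{dt}(\omega n).$$
By Carathéodory's existence theorem and linear growth, the terminal value problem
$$-\dot p=\bar A^\top p+\sum_i\mu_i(t,y(t,p))\nabla\psi_i(\bar x(t)),\qquad p(T)=\sum_ib_i\nabla\psi_i(\bar x(T))$$
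has a solution on $[0,T]$. Set $c(t):=\mu(t,y(t,p(t)))$. Then
$$\frac d{dt}(\bar B^\top p)=(\dot{\bar B}-\bar A\bar B)^\top p-y(t,p)=\frac d{dt}(\omega n).$$
The functions $\bar B^\top p$ and $\omega n$ agree at $T$, so they agree everywhere.

With $C$ independent of $K$, we have $|p(T)|\le C\omega(T)$ and $|\dot p|\le C(|p|+K\omega)$. For $K\ge2C$, Gronwall's inequality gives
$$|p(t)|\le Ce^{C(T-t)}\omega(T)+CK\int_t^Te^{C(s-t)}\omega(s)\,ds\le3C\omega(t).$$
Consequently $|c(t)|\le C'K\omega(t)$ and $|b|\le C'\omega(T)$, with $C'$ independent of $K$.

Let $Z$ be a closed ball containing all trajectories in $\mathcal X$. For all $x\in Z$ and all $t$,
$$\psi_i(x)\le\psi_i(\bar x(t))+\nabla\psi_i(\bar x(t))\cdot(x-\bar x(t))+C|x-\bar x(t)|^2 .$$
This follows from Taylor's formula near $\bar x(t)$ and from boundedness elsewhere. Hence (5) and (6) hold with $q=\sum_ic_i\nabla\psi_i(\bar x)$ and with $L$ independent of $K$. Fix $K$ large and apply Lemma 3.2. □

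*Proof of Theorem* 3.1. Let $\bar x$ be a trajectory in $\Omega$, with control $\bar v$.

*Step* 1. Let $W^\sharp$ be the set of points of $W$ that are farthest in $W$ from some point of $R^m$. If $v$ is farthest from $y$, then
$$2(v-y)\cdot(v-v')\ge|v-v'|^2\qquad\text{for all }v'\in W.$$
Taking $y=-\lambda n$ with $\lambda\to\infty$ shows that $\sup_{v\in W^\sharp}n\cdot v=\max_{v\in W}n\cdot v$ for every $n$. Thus $W$ is the closed convex hull of $W^\sharp$. By rapid switching, the piecewise constant controls with values in $W^\sharp$ are weakly dense among all controls. Since $\Omega$ is open, Lemma 2.3 allows us to assume that $\bar v$ is such a control.

*Step* 2. At each point of $\Omega$ there are $2m$ virtual prices, $C^2$ nearby, for which the vectors $B^\top\nabla\psi$ are $\pm e_1,\dots,\pm e_m$. On a neighborhood of that point, the convex hull of these vectors still has $0$ in its interior. Subdividing $[0,T]$ and using Lemma 2.3 again, we may assume that $\bar v$ is constant and that one family of virtual prices satisfies (9) on the whole interval. By Step 1, (8) holds with a constant $n$. Lemma 3.3 now gives a functional $\Lambda$ whose only maximizer is $\bar x$.

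*Step* 3. With $t_j=jT/N$, the sums

$$\Lambda_N(x):=\sum_{j=1}^N\sum_{i=1}^r\beta_{ij}\psi_i(x(t_j)),\qquad\beta_{ij}:=\int_{t_{j-1}}^{t_j}c_i\,dt\quad(\text{plus }b_i\text{ if }j=N), \tag{11}$$

converge to $\Lambda$ uniformly on $\mathcal X$. By Lemma 2.6, $\bar x$ is inducible. □

For the rest of this section assume (A3) and (A4). For $n\ne0$, the only maximizer of $n\cdot v$ over $W$ is $\nabla\sigma(n)$. Every boundary point of $W$ has this form and is therefore an extreme point. There is $\kappa>0$ such that

$$n\cdot(\nabla\sigma(n)-v')\ge\kappa|n|\,|\nabla\sigma(n)-v'|^2\qquad\text{for all }v'\in W. \tag{12}$$

Indeed, for $|n|=1$ and $|y|\le1/2$ we have
$$(n+y)\cdot v'\le\sigma(n+y)\le(n+y)\cdot\nabla\sigma(n)+C|y|^2,$$
and we take for $y$ a small fixed multiple of $v'-\nabla\sigma(n)$. If $v'$ maximizes $n'\cdot v$ over $W$, where $n'$ may be zero, then the left side of (12) is at most $(n-n')\cdot(\nabla\sigma(n)-v')$. Hence

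$$|v'-\nabla\sigma(n)|\le\frac{|n-n'|}{\kappa|n|}. \tag{13}$$

If $k<m$, then for $x\in\Omega$ and $\xi\ne0$ the chain rule gives

$$\nabla h_\xi(x)=\Theta\big(x,\xi,\nabla\sigma(M(x)^\top\xi)\big),\qquad\Theta(x,\xi,v):=\nabla_x[\xi\cdot D\Phi(x)\phi(x,v)]. \tag{14}$$

Let $\Gamma(x)$ be the convex cone generated by the vectors $\pm B(x)^\top\nabla\Phi_l(x)$ and, if $k<m$, the vectors $B(x)^\top\nabla h_\xi(x)$. It contains the range of $M(x)^\top$, and $\Gamma(x)\subset Q(x)$ by Theorem 2.5.

**LEMMA 3.4.** *Condition* (TC) *holds at $x\in\Omega$ if and only if $\Gamma(x)=R^m$. It persists under small changes of $x$ and $C^1$-small changes of $a$ and $B$.*

*Proof.* A convex cone is all of $R^m$ exactly when no $z\ne0$ has nonnegative inner product with all of its generators. For $\Gamma(x)$, such a $z$ is a hidden direction that violates (TC). If $\Gamma(x)=R^m$, then finitely many generators have $0$ in the interior of their convex hull. By (14), they depend continuously on $x$ and on the values and first derivatives of $a$ and $B$. □

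Under (TC) the construction can be made quantitative.

**THEOREM 3.5.** *Assume* (A1), (A3), (A4), *and* (TC) *throughout $\Omega$. Let $\bar x$ be a trajectory in $\Omega$ with control $\bar v(t)=\nabla\sigma(n(t))$, where $n$ is Lipschitz and nowhere zero. Then there is $C$ such that, for all $\epsilon\in(0,1)$ and $\Delta>0$, some piecewise constant price $u$ with*
$$\|u\|_\infty\le C\Delta\,\epsilon^{-10}$$
*has the following property. Whenever $\operatorname{osc}J_0\le\Delta$, every solution of $P_2(u)$ satisfies $\|v-\bar v\|_{L^2}\le\epsilon$.*

*Proof.* By (12), a constant multiple of $n$ satisfies (8). By Lemma 3.4 and compactness, (9) holds for finitely many functions $\psi_i$, each equal to some $\pm\Phi_l$ or, if $k<m$, to some $h_\xi$. These are locally Lipschitz on $R^d$. Take $\Lambda$ from Lemma 3.3 and $\Lambda_N$ from (11), and put $\tau=T/N\le1/r$. Then $|\Lambda_N-\Lambda|\le C\tau$ and $\sum_{i,j}\beta_{ij}\le C$.

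Assign to each pair $(i,j)$ its own interval of length $\tau^2$ in $[t_j-r\tau^2,t_j]$, and define a price on that interval as follows.

- If $\psi_i=\pm\Phi_l$, put $u=\pm\beta_{ij}\tau^{-2}e_l$.
- If $\psi_i=h_\xi$, put $u=-4\beta_{ij}\tau^{-4}\xi$ on the first half and $u=4\beta_{ij}\tau^{-4}\xi$ on the second half.

Put $u=0$ elsewhere. In the second case, integration by parts shows that the revenue on the interval is
$$\beta_{ij}\int\theta(t)\,\xi\cdot D\Phi(x)\phi(x,v)\,dt,$$
where $\theta\ge0$ is a tent function of integral $1$. In both cases the revenue on the interval is at most $\beta_{ij}(\psi_i(x(t_j))+C\tau^2)$. It is at least $\beta_{ij}(\psi_i(x(t_j))-C\tau^2)$ for every control in the first case. In the second case the same lower bound holds for a constant control that attains the maximum in (2) at the start of the interval.

The intervals have total length $rT\tau$, so replacing $\bar v$ by these constant controls moves $\bar x$ by at most $C\tau$. Hence $R(u,x)\le\Lambda(x)+C\tau$ on $\mathcal X$ and $\rho(u)\ge\Lambda(\bar x)-C\tau$. This gives (4) with $\eta=C\tau$.

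Now announce the price $(\Delta/\tau)u$, whose norm is at most $C\Delta\tau^{-5}$. Every optimal response satisfies $\rho(u)-R(u,x)\le\tau$. By (4) and (10), $\|v-\bar v\|_{L^2}^2\le C\tau$. Choose $N$ of order $\epsilon^{-2}$. □

We have not tried to optimize the exponent. If $F$ and $f$ are smooth and $F$ is independent of $v$, the maximum principle shows that a team-optimal control has the form required in Theorem 3.5 whenever its switching function $B^\top p$ does not vanish.

## 4. Necessary and sufficient conditions

We can now state the main result.

**THEOREM 4.1.** *Assume* (A1), (A3), *and* (A4). *The system is stably incentive controllable in $\Omega$ if and only if* (TC) *holds at every point of $\Omega$. In that case, if all trajectories in $\mathcal X(x_0,T)$ stay in $\Omega$, then the optimistic and pessimistic values of $P_1$ equal the team value for all costs satisfying* (A2).

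Necessity comes from an obstruction that holds for prices of any size. Call a hidden direction $z$ *dominant* at $x$ if $\nabla h_\xi(x)\cdot B(x)z>0$ for all $\xi\ne0$.

**THEOREM 4.2.** *Assume* (A1), (A3), *and* (A4), *and suppose that there is a dominant direction at $x_0\in\Omega$. Then*
$$W_*:=\operatorname{co}\{\nabla\sigma(n):n\in\Gamma(x_0),\ n\ne0\}$$
*is a compact proper subset of $W$, and the following hold.*

(i) *There is $C$ such that, for all small $T$, the control of every inducible trajectory in $\mathcal X(x_0,T)$ lies within $CT$ of $W_*$ almost everywhere.*

(ii) *For each $\hat v\in W_*$ and all small $T$, some inducible trajectory in $\mathcal X(x_0,T)$ has a control with mean value $\hat v+O(T)$.*

*Proof.* Let $z$ be dominant. By homogeneity and compactness, there is $c>0$ with

$$\nabla h_\xi(x_0)\cdot B(x_0)z\ge c|\xi|\qquad\text{for all }\xi. \tag{15}$$

*Step* 1. The cone $\Gamma(x_0)$ is the sum of the range of $M(x_0)^\top$, which is orthogonal to $z$, and the cone over a compact convex subset of $\{n:n\cdot z\ge c\}$. It is therefore closed and contained in $\{n:n\cdot z\ge0\}$. In particular, $W_*$ is compact.

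Moving from an interior point of $W$ in the direction $-z$, we find a point $v_*$ such that

$$v_*\in\partial W,\qquad v_*+sz\in\operatorname{int}W\quad\text{for some }s>0. \tag{16}$$

If $\nabla\sigma(n)=v_*$, then $n\cdot z<0$, so $n\notin\Gamma(x_0)$. Since $v_*$ is an extreme point of $W$, it does not belong to $W_*$.

*Step* 2. To prove (i), fix a unit vector $\xi_0$ and give the follower the cost $G=0$, $g(x)=-\nabla h_{\xi_0}(x_0)\cdot x$. The constraint in (i) is closed and convex, so it is preserved by weak limits. By Proposition 2.1(c), it suffices to verify it for the solutions $(x,v)$ of $P_2(u)$, with $C$ independent of $u$. Take $T\le1$ so small that all trajectories stay in a fixed closed ball in $\Omega$.

By the maximum principle for free end points [8], $v(t)$ maximizes $n(t)\cdot v$ over $W$ for almost every $t$, where $n:=B(x)^\top p$ and
$$-\dot p=D_x\phi(x,v)^\top p+D\Phi(x)^\top u,\qquad p(T)=\nabla h_{\xi_0}(x_0).$$
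Put $\xi(t):=\int_t^Tu\,ds$ and $q:=p-D\Phi(x)^\top\xi$. Then
$$-\dot q=D_x\phi(x,v)^\top q+\Theta(x,\xi,v),\qquad q(T)=p(T),\qquad n=B(x)^\top q+M(x)^\top\xi .$$

Where $\xi\ne0$, (13) and (A4) give $|v-\nabla\sigma(M(x)^\top\xi)|\le C|q|/|\xi|$. The function $\Theta$ is linear in $\xi$ and affine in $v$, so (14) gives $\Theta(x,\xi,v)=\nabla h_\xi(x)+O(|q|)$. This also holds where $\xi=0$. Since $|x(t)-x_0|\le CT$, we obtain

$$-\dot q=\nabla h_{\xi(t)}(x_0)+O(|q|+T|\xi|). \tag{17}$$

Define
$$I(t):=1+\int_t^T|\xi|\,ds,\qquad q_0(t):=\nabla h_{\xi_0}(x_0)+\int_t^T\nabla h_{\xi(s)}(x_0)\,ds,$$
$$n_0(t):=B(x_0)^\top q_0(t)+M(x_0)^\top\xi(t).$$
Since $\Gamma(x_0)$ is a closed convex cone, $n_0(t)\in\Gamma(x_0)$. The function $I$ is nonincreasing, so (17) and Gronwall's inequality give first $|q|\le CI$ and then $|q-q_0|\le CTI$. Hence
$$|n-n_0|\le CT(I+|\xi|).$$

On the other hand, (15) gives $n_0\cdot z\ge cI$, so $n_0\neq0$ and $I\le C|n_0|$. Since $M(x_0)^\top$ is injective and $|q_0|\le CI$, we also have $|\xi|\le C(|n_0|+I)\le C|n_0|$. Therefore $|n-n_0|\le CT|n_0|$, and (13) yields $|v-\nabla\sigma(n_0)|\le CT$. This proves (i).

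*Step* 3. Let $0\ne n\in\Gamma(x_0)$. Then $n=B(x_0)^\top\nabla\psi(x_0)$ for some $\psi\in\mathcal C$ that is smooth on $\Omega$. For $y$ near $x_0$ and small $\tau$, let $\bar x$ maximize $\Lambda(x):=\psi(x(\tau))$ over $\mathcal X(y,\tau)$. Its adjoint arc satisfies $-\dot p=\bar A^\top p$ and $p(\tau)=\nabla\psi(\bar x(\tau))$. Hence $\bar B^\top p=n+O(|y-x_0|+\tau)$, and the maximum principle gives
$$\bar v=\nabla\sigma(\bar B^\top p)=\nabla\sigma(n)+O(|y-x_0|+\tau).$$

Apply Lemma 3.2 with $q=0$ and $K=1/\tau$, so that $e^{-1}\le\omega\le1$. By (12) and Taylor's formula, (5) and (6) hold with $L$ independent of $y$ and $\tau$. For small $\tau$, the trajectory $\bar x$ is thus the only maximizer of $\Lambda$, and it is inducible by Lemma 2.6.

Finally, write $\hat v=\sum_i\lambda_i\nabla\sigma(n_i)$ as a convex combination with $0\ne n_i\in\Gamma(x_0)$ and $\lambda_i>0$. Concatenate arcs of the kind just constructed, of durations $\lambda_iT$. Lemma 2.3 gives (ii). □

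*Proof of Theorem* 4.1. Suppose that (TC) holds on $\Omega$, and let $Z\subset\Omega$ be compact. By Lemma 3.4 and compactness, (A1), (A4), and (TC) survive all sufficiently small perturbations supported in $Z$. Each perturbed system has $Q(x)\supset\Gamma(x)=R^m$ on $\Omega$, and Theorem 3.1 applies. The statement about values follows from Proposition 2.1.

Conversely, suppose that (TC) fails at $x_0\in\Omega$. Then some hidden $z$ satisfies $\nabla h_\xi(x_0)\cdot B(x_0)z\ge0$ for all $\xi$. Choose $v_0\in\operatorname{int}W$ and a smooth function $\theta$, compactly supported in $\Omega$, with $\theta(x_0)=0$ and $\nabla\theta(x_0)\cdot B(x_0)z=1$. For small $\epsilon>0$, the dynamics
$$\phi^\epsilon(x,v):=\phi(x,v)+\epsilon\,\theta(x)B(x)(v-v_0)$$
satisfy (A1) and (A4), and $z$ is still hidden at $x_0$. The perturbed flexibilities are
$$h^\epsilon_\xi=h_\xi+\epsilon\,\theta\,\big[\sigma(M^\top\xi)-v_0\cdot M^\top\xi\big].$$
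The bracket is positive for $\xi\ne0$, so $z$ is dominant for $\phi^\epsilon$. By Theorem 4.2(i), a constant control outside the corresponding set $W_*$ generates, over a short horizon, a trajectory in $\Omega$ that is not inducible. Since $\epsilon$ is arbitrarily small, the system is not stably incentive controllable. □

For linear systems, Theorem 2.5 can be iterated, and no perturbation is needed in the converse.

**THEOREM 4.3.** *Assume* (A1), *with $\phi(x,v)=Ax+Bv$ and $\Phi$ linear. If*

$$\operatorname{rank}\begin{pmatrix}\Phi B\\ \Phi AB\\ \vdots\\ \Phi A^{d-1}B\end{pmatrix}=m, \tag{18}$$

*then the system is incentive controllable in $R^d$. Under* (A3) *the converse holds. In particular, a single price suffices, for any $m$, if the priced output makes the system observable.*

*Proof.* If $\psi(x)=p\cdot x$, then $H(x,\pm p)$ differs from $\pm p\cdot Ax$ by a constant. By Theorem 2.5 and induction, $\xi\cdot\Phi A^jx$ is a virtual price for all $\xi$ and $j$. Thus $Q(x)$ contains the row space of the matrix in (18), and Theorem 3.1 applies.

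Suppose that (18) fails and (A3) holds. By the Cayley–Hamilton theorem, some $z\ne0$ satisfies $\Phi A^jBz=0$ for all $j\ge0$. Adding a time-dependent multiple of $z$ to a control then leaves the revenue unchanged. Choose $v_*$ and $s$ as in (16), and take $G=-z\cdot v$, $g=0$. Every solution of $P_2(u)$ has $v(t)+sz\notin W$ almost everywhere, since otherwise adding $sz$ where possible would lower the cost.

Thus all solutions take their values outside a fixed open neighborhood $O$ of $v_*$. Their weak limits take values in the compact set $\operatorname{co}(W\setminus O)$, which does not contain the extreme point $v_*$. By Proposition 2.1, the trajectory with constant control $v_*$ is not inducible. □

The bound on the follower's control is essential here. If instead $W=R^m$ and $J_0=\frac12\int|v|^2dt$, every optimal response is orthogonal in $L^2$ to all controls that produce zero output from the zero initial state. When $k<m$, nonzero controls of this kind exist: apply a polynomial null vector of the transfer matrix, as a differential operator, to a bump function. The responses then lie in a proper closed subspace.

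**COROLLARY 4.4.** *Among systems satisfying* (A1), (A3), *and* (A4), *the following hold.*

(i) *If $k=1$ and $m\ge3$, no system is stably incentive controllable in $\Omega$.*

(ii) *If $W$ is the Euclidean unit ball and $k<m$, there is a system that is stably incentive controllable in some $\Omega$ if and only if $m<k(k+5)/2$.*

(iii) *If $k=2$, then for every $m\geq2$ there are a set $W$ and a system that is stably incentive controllable in some $\Omega$.*

*Proof.* In (i), $\ker M(x)$ has dimension at least $2$, and only $\xi=\pm1$ matter. Some hidden $z$ satisfies $\nabla h_1\cdot Bz=0$. After a change of sign it also satisfies $\nabla h_{-1}\cdot Bz\ge0$, so (TC) fails.

In (ii), $h_\xi=\xi\cdot D\Phi\,a+(\xi^\top MM^\top\xi)^{1/2}$. Let $b(z)$ and $\Sigma(z)$ be the derivatives of $D\Phi\,a$ and $MM^\top$ in the direction $Bz$. Then
$$\nabla h_\xi\cdot Bz=\xi\cdot b(z)+\frac{\xi^\top\Sigma(z)\xi}{2|M^\top\xi|}.$$
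Under (TC), the linear map $z\mapsto(b(z),\Sigma(z))$ is injective on $\ker M$ and omits the value $(0,\mathrm{Id})$ there. Since $\Sigma(z)$ is symmetric, $m-k<k+k(k+1)/2$, which is the stated bound.

The existence statements in (ii) and (iii) are proved in Examples 2 and 3. □

By Theorem 4.3 and Corollary 4.4(i), an observable linear system with $k=1$, $m\ge3$, $\Phi B\ne0$, and $W$ a ball is incentive controllable but not stably so. The word "stably" therefore cannot be removed from Theorem 4.1.

*Example* 1. Let $W$ be the unit disc, $\Phi(x)=x_1$, and
$$\dot x_1=\alpha(x_2)+\beta(x_2)v_1,\qquad\dot x_2=v_2,$$
where $\alpha$ and $\beta>0$ are smooth and Lipschitz. One may think of $x_2$ as an unpriced capacity. Here $h_\xi=\xi\alpha+|\xi|\beta$, so (TC) reads $|\alpha'|>|\beta'|$. Where this holds, one price controls both coordinates. Where $\beta'>|\alpha'|$, the direction $(0,1)$ is dominant and $W_*$ is the upper half disc. Over a short horizon the leader can then induce every follower to build capacity. There is, however, a follower whom no price can induce to reduce it at a rate greater than $O(T)$.

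*Example* 2. Let $W$ be the unit ball and $k<m<k(k+5)/2$. Write $x=(x',x'')$ and $v=(v',v'')$ in $R^k\times R^{m-k}$. By the bound on $m$, there is an injective linear map $x''\mapsto(b(x''),\Sigma(x''))$ into the pairs formed by a vector in $R^k$ and a traceless symmetric $k\times k$ matrix. Take $\Phi(x)=x'$ and, near the origin,
$$\dot x'=b(x'')+(\mathrm{Id}+\Sigma(x''))v',\qquad\dot x''=v''.$$
Cut off $b$ and $\Sigma$ outside a small neighborhood of the origin so that (A1) holds. The hidden directions are $z=(0,z'')$. At the origin, for $|\xi|=1$,
$$\nabla h_\xi\cdot Bz=\xi\cdot b(z'')+\xi^\top\Sigma(z'')\xi.$$
This function of $\xi$ has mean zero on the unit sphere. It is not identically zero, since its odd and even parts cannot both vanish. It therefore takes a negative value, and (TC) holds near the origin. Theorem 4.1 completes the proof of Corollary 4.4(ii).

*Example* 3. The follower moves $m\ge2$ points on a line, with $\dot x_j=v_j\in[-1,1]$. The leader prices only the first two moments,
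$$\Phi(x)=\Big(\sum_jx_j,\ \frac12\sum_jx_j^2\Big).$$
Let $\Omega=\{x_1<\dots<x_m\}$ and $x\in\Omega$. For $\xi=(-s,1)$ we have $h_\xi=\sum_j|x_j-s|$, which is smooth near $x$ if $x_i<s<x_{i+1}$. A hidden $z$ satisfies $\sum z_j=\sum x_jz_j=0$. With $\zeta_i:=\sum_{j>i}z_j$, this gives
$$\nabla h_\xi(x)\cdot z=2\zeta_i,\qquad\sum_{i=1}^{m-1}(x_{i+1}-x_i)\zeta_i=0 .$$
The $\zeta_i$ are not all zero, so one of them is negative. As in Lemma 3.4, the gradients of $\pm\Phi_1$, $\pm\Phi_2$, and $m-1$ such functions $h_\xi$ generate $R^m$ as a cone. By Theorem 3.1, every trajectory in $\Omega$ is inducible.

In this example the inducible trajectories can be determined completely. *From an initial state in $\Omega$, a trajectory is inducible if and only if $x_1(t)\le\dots\le x_m(t)$ for all $t$.* Such a trajectory is the limit, as $\lambda\downarrow0$, of the trajectories $(1-\lambda)x(\cdot)+\lambda x(0)$, which lie in $\Omega$. Conversely, sorting the coordinates at each time is a continuous map of $\mathcal X$ into itself that preserves revenue. It maps each $S(u)$ into itself, so it fixes every inducible trajectory.

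Finally, replace the cube by the convex body with support function
$$\sigma_\epsilon(n)=\sum_j\big(n_j^2+\epsilon^2|n|^2\big)^{1/2},$$
which satisfies (A3). Assumption (A4) holds on $\Omega$. At a given $x\in\Omega$, the $m-1$ gradients $\nabla h_\xi(x)=\nabla\sigma_\epsilon(M(x)^\top\xi)$ converge, as $\epsilon\to0$, to those used above. For small $\epsilon$, condition (TC) therefore holds near $x$, and Theorem 4.1 gives Corollary 4.4(iii).
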